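# Power-law photon-number tails of a GKP qubit protected by dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the photon-number distribution generated by the Lindblad equation that Sellem et al. proposed to stabilize square and hexagonal Gottesman-Kitaev-Preskill (GKP) qubits, with or without quadrature noise. The mean energy is known to stay bounded when the regularization parameter $\epsilon$ is small. We prove that high moments never stay bounded. They grow exponentially, at rates given by the principal eigenvalue $\Lambda(s)$ of an explicit elliptic operator on a torus. When $\Lambda'(0)<0$, which holds for small $\epsilon$, steady states exist. In each of them, the probability of finding at least $n$ photons is asymptotic to $Cn^{-\alpha}$, where $C>0$ and $2\alpha$ is the positive zero of $\Lambda$. Without noise and as $\epsilon\to0$, we find $\alpha\sim1/(\epsilon\eta)$ for the square code and $\alpha\sim4/(3\epsilon\eta)$ for the hexagonal code, $\eta$ being the lattice constant. For the noiseless square code at $\epsilon=0.1$, the third moment already diverges. Sufficiently high moments still diverge when photon loss, dephasing, detuning and Kerr terms of any strength are added.

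## Introduction

A bosonic code stores a qubit in a harmonic oscillator. The GKP code [1] does so with grid states, whose ideal versions have infinite energy. A scheme that stabilizes them must therefore both create the grid and confine the state in phase space. The usual finite-energy grid states are strongly confined: their Fock populations decay exponentially.

In [2], the authors stabilized these states exactly, with dissipators containing real exponentials of the quadratures. In [3], the exponentials were linearized to obtain a dynamics suited to superconducting circuits.

In [4], Sellem, Robin, Campagne-Ibarcq and Rouchon analyzed the linearized dynamics. They obtained exponentially small logical decoherence rates from a diffusion equation for periodic observables. They also derived a formal bound on the mean photon number, which they proposed as a guide for truncating simulations in the Fock basis. A similar bound was later derived for a variant with two dissipators [5]. To our knowledge, no higher moment has been studied for these equations. By comparison, all moments of a dissipative cat qubit obey time-uniform bounds [6], and such bounds control the error of Fock truncation [7].

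Here we ask how much of the confinement survives the linearization. We show that the exponential tail becomes a power law, and we determine its exponent.

The closest earlier result is that of Mok [8], who identified multiplicative quantum noise as a source of power laws in Lindblad equations. He derived them for a phase-invariant model, whose populations obey a classical master equation, and observed them numerically in models without this symmetry. The GKP dynamics has no such symmetry. The classical counterpart is the Kesten–Goldie theory of random affine recursions [9, 10]. From that literature we borrow the use of Mellin transforms and of Landau's theorem [11]. The function $\Lambda$ below is a moment Lyapunov exponent in the sense of [12, 13].

Sec. 1 introduces the dynamics and the function $\Lambda$. Sec. 2 determines which moments are stable. Sec. 3 gives the tail of the steady states, evaluates its exponent, and treats other noise processes. Sec. 4 lists open points. The proofs are in the appendices.

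## 1. Lindblad master equation

Let $[\mathbf q,\mathbf p]=i$ on $L^2(\mathbb R)$, $\mathbf a=(\mathbf q+i\mathbf p)/\sqrt2$ and $\mathbf N=\mathbf a^\dagger\mathbf a$. The square and hexagonal codes correspond respectively to
$$M=2,\quad\eta=2\sqrt\pi,\qquad\text{and}\qquad M=3,\quad\eta=2\sqrt{2\pi/\sqrt3}.$$
Fix $\epsilon>0$ and set $\delta=\epsilon\eta$, $\mathcal A=e^{-\delta/2}$ and $\theta_k=k\pi/M$. The Lindblad operators of [4] are
$$\mathbf L_k=e^{i\theta_k\mathbf N}\left(\mathcal A\,e^{i\eta\mathbf q}(1-\epsilon\mathbf p)-1\right)e^{-i\theta_k\mathbf N}.$$
With $\mathcal D[\mathbf L]\rho=\mathbf L\rho\mathbf L^\dagger-\frac12\{\mathbf L^\dagger\mathbf L,\rho\}$ and a quadrature noise rate $\kappa\ge0$, we consider
$$\frac{d\rho}{dt}=\mathcal L\rho=\sum_{k=0}^{2M-1}\mathcal D[\mathbf L_k]\rho+\kappa\,\mathcal D[\mathbf q]\rho+\kappa\,\mathcal D[\mathbf p]\rho.\tag{1}$$
Solutions $\rho_t$ are defined by Davies' minimal semigroup [14], which preserves the trace (Lemma 9). A steady state is a density operator fixed by this semigroup.

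At high energy, Eq. (1) is governed by a classical diffusion in two variables: the stabilizer phases $x$ and the rescaled amplitude $\xi=(p,-q)/\eta$. Let $e_k=(\cos\theta_k,\sin\theta_k)$ and
$$x_k=e_k\cdot x,\qquad\xi_k=e_k\cdot\xi,\qquad\partial_k=e_k\cdot\nabla_x,\qquad D_k=\xi_k\,e_k\cdot\nabla_\xi.$$
Here $\xi\in\mathbb R^2$, and $x$ lies in the torus $\mathbb T$ on which $x_0$ and $x_1$ are defined modulo $2\pi$. Set
$$\nu=\mathcal A^2\delta^2,\qquad\beta=\frac2{\mathcal A\delta},\qquad\gamma=1+\frac4\delta,\qquad\tau=1+\frac{\kappa}{M\mathcal A^2\epsilon^2}.$$
The generator of the diffusion is $\nu\mathcal G$, where
$$\mathcal G=\sum_{k=0}^{M-1}\Big(\tau\partial_k^2-\beta\sin x_k\,\partial_k+D_k^2+(\beta\cos x_k-\gamma)D_k\Big).\tag{2}$$
On functions of $x$ alone, $\mathcal G$ is the Witten Laplacian of [4], up to sign and scaling. The terms $D_k^2$ describe a multiplicative noise on the amplitude, caused by the factor $1-\epsilon\mathbf p$.

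Since $\mathcal G$ commutes with dilations of $\xi$, it induces a family of operators $\mathcal T_s$, $s\in\mathbb C$.

- In the square case the two terms of (2) decouple. We define $\mathcal T_s$ on the circle by $\mathcal G\big(|\xi_0|^sf(x_0)\big)=|\xi_0|^s(\mathcal T_sf)(x_0)$, that is,
$$\mathcal T_sf=\tau f''-\beta\sin\theta\,f'+\big(s\beta\cos\theta+s(s-\gamma)\big)f.\tag{3}$$
- In the hexagonal case we define $\mathcal T_s$ on $\mathbb T\times S^1$ by $\mathcal G(|\xi|^sf)=|\xi|^s\mathcal T_sf$, for $f=f(x,\xi/|\xi|)$.

Both operators are elliptic. For real $s$, let $\Lambda(s)$ be the principal eigenvalue of $\mathcal T_s$, namely the one with a positive eigenfunction $f_s$.

**Lemma 1.** *The function $\Lambda$ is analytic and convex, with $\Lambda(0)=0$ and $\Lambda(s)\to+\infty$ as $s\to+\infty$. If $\Lambda'(0)<0$, it has a unique positive zero $s_*$, and $\Lambda'(s_*)>0$. The condition $\Lambda'(0)<0$ holds whenever $\epsilon\eta\le0.8$.*

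The proof is in Appendix A.

## 2. Stability of the moments

**Theorem 2.** *Let $\rho_t$ solve Eq. (1), with $\operatorname{Tr}(\mathbf N^r\rho_0)<\infty$ for some real $r>0$. Then $\operatorname{Tr}(\mathbf N^r\rho_t)$ is finite for all $t$, and it is bounded in time if and only if $\Lambda(2r)<0$. If $\Lambda(2r)>0$, then*
$$\lim_{t\to\infty}\frac1t\log\operatorname{Tr}(\mathbf N^r\rho_t)=\nu\,\Lambda(2r).\tag{4}$$
*Eq. (1) has a steady state if $\Lambda'(0)<0$, and has none if $\Lambda'(0)>0$.*

The proof is in Appendix B. Eq. (4) holds for every initial state with a finite moment, including the vacuum and the finite-energy code states.

A differential inequality alone gives growth only when the initial moment is large. To remove this restriction, we show that a steady state with a finite supercritical moment would have finite rank. The relation
$$[\mathbf L_0,\mathbf L_M]=2\mathcal A^2\epsilon^2\eta\,\mathbf p\tag{5}$$
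then gives a contradiction. The non-commutation of the linearized operators, to which [4] attributes the residual decoherence, thus also forces the growth of high moments.

## 3. Explicit tail exponents

Our main result is the following.

**Theorem 3.** *Assume $\Lambda'(0)<0$ and set $\alpha=s_*/2$. For every steady state $\rho$ of Eq. (1), there is a constant $C\in(0,\infty)$ such that*
$$\sum_{j\ge n}\langle j|\rho|j\rangle\sim C\,n^{-\alpha}\qquad(n\to\infty).$$

The proof is in Appendix C. No moment assumption is made on $\rho$. Testing against the observable equal to $-1$ on the first $n$ Fock states and to $+1$ on the others gives a limit on numerical accuracy.

**Corollary 4.** *Under the same assumptions, any density operators $\rho^{(n)}$ supported on the first $n$ Fock states satisfy $\|\rho-\rho^{(n)}\|_1\ge(2C+o(1))\,n^{-\alpha}$.*

We now evaluate the exponent. The eigenvalue equation for (3) is Ince's equation [15]. Its reduction to a spin Hamiltonian at integer $s$ is of a well-known type [16].

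**Theorem 5 (Square case).** *Let $M=2$.*

1. *With $I_0,I_1$ the modified Bessel functions, $\Lambda'(0)=\beta\,I_1(\beta/\tau)/I_0(\beta/\tau)-\gamma$.*
2. *For an integer $j\ge1$, with $J_x,J_z$ the spin-$j$ matrices,*
$$\Lambda(j)=\lambda_{\max}\big(\beta J_x-\tau J_z^2\big)+j(j-\gamma).$$

*Assume in addition that $\kappa=0$.*

3. *A finite initial energy stays bounded if and only if $\epsilon\eta<\delta_c$, where $\delta_c\approx1.05$ is the root in $(0,4)$ of*
$$(16-\delta^2)(8-\delta)=4e^\delta(8+\delta).$$
4. *For $\epsilon=0.1$, we have $2.7<\alpha<3$.*
5. *As $\epsilon\to0$,*
$$\alpha=\frac1{\epsilon\eta}+\frac{\sqrt3-1}4+O(\epsilon).$$

Item 3 replaces the sufficient condition $\epsilon\eta<0.8$ of [4] by the exact threshold. The value in item 4 is the one used in the simulations of [4]. There, $\langle\mathbf N\rangle$ and $\langle\mathbf N^2\rangle$ stay bounded while $\langle\mathbf N^3\rangle$ grows exponentially for all time. The logical rates of [4] concern bounded periodic observables and are unaffected.

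**Theorem 6 (Hexagonal case).** *For $M=3$ and $\kappa=0$, we have $\alpha=\dfrac4{3\epsilon\eta}+O(1)$ as $\epsilon\to0$.*

For the other noise processes simulated in [4], we do not obtain the exact exponent. We can still show that none of them restores the stability of all moments.

**Theorem 7 (Other noise processes).** *Add to Eq. (1) the term*
$$\mathcal L_{\rm noise}\rho=\kappa_1\mathcal D[\mathbf a]\rho+\kappa_\phi\mathcal D[\mathbf N]\rho-i[\omega\mathbf N+K\mathbf N^2,\rho],$$
*with $\kappa_1,\kappa_\phi\ge0$ and $\omega,K\in\mathbb R$. Steady states exist if $\epsilon\eta\le0.8$. For every $\epsilon>0$ and every $r>\beta+\gamma+\kappa_1/(M\nu)$, any steady state has $\operatorname{Tr}(\mathbf N^r\rho)=\infty$. This moment grows at least exponentially along every solution for which it is initially finite.*

Theorems 5–7 are proved in Appendix D.

## 4. Conclusion

Linearizing the GKP dissipators keeps the logical decoherence exponentially small, but leaves only about $1/(\epsilon\eta)$ stable photon-number moments in the noiseless square case. Fock truncations of a steady state converge at best algebraically.

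Several points remain open here. We have not computed the constant $C$, nor the photon number at which the power law sets in. We have not decided whether a steady state exists in the borderline case $\Lambda'(0)=0$. Finally, photon loss and detuning make the stabilizer phases rotate quickly at large amplitude, so their exact exponent requires a different limiting operator.

## References

1. D. Gottesman, A. Kitaev, J. Preskill, Phys. Rev. A 64, 012310 (2001).
2. L.-A. Sellem, P. Campagne-Ibarcq, M. Mirrahimi, A. Sarlette, P. Rouchon, *Exponential convergence of a dissipative quantum system towards finite-energy grid states of an oscillator*, arXiv:2203.16836.
3. L.-A. Sellem, A. Sarlette, Z. Leghtas, M. Mirrahimi, P. Rouchon, P. Campagne-Ibarcq, Phys. Rev. X 15, 011011 (2025).
4. L.-A. Sellem, R. Robin, P. Campagne-Ibarcq, P. Rouchon, *Stability and decoherence rates of a GKP qubit protected by dissipation*, arXiv:2304.03806.
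5. R. Robin, P. Rouchon, L.-A. Sellem, *Stabilization of finite-energy grid states of a quantum harmonic oscillator by reservoir engineering with two dissipation channels*, arXiv:2604.13529.
6. P. Gondolf, T. Möbus, C. Rouzé, Quantum 8, 1551 (2024).
7. R. Robin, P. Rouchon, *Convergence analysis of Galerkin approximations for the Lindblad master equation*, arXiv:2510.11416.
8. W.-K. Mok, *Power-law distributions in nonequilibrium open quantum systems*, arXiv:2410.07275.
9. H. Kesten, Acta Math. 131 (1973).
10. C. M. Goldie, Ann. Appl. Probab. 1 (1991).
11. D. Buraczewski, E. Damek, Y. Guivarc'h, A. Hulanicki, R. Urban, Probab. Theory Relat. Fields 145 (2009).
12. L. Arnold, SIAM J. Appl. Math. 44 (1984).
13. P. Baxendale, D. Stroock, Probab. Theory Relat. Fields 80 (1988).
14. E. B. Davies, Rep. Math. Phys. 11 (1977).
15. W. Magnus, S. Winkler, *Hill's Equation*, Wiley (1966).
16. V. V. Ulyanov, O. B. Zaslavskii, Phys. Rep. 216 (1992).
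17. T. Kato, *Perturbation Theory for Linear Operators*, Springer (1966).
18. G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton (1989).
19. M. E. Taylor, *Pseudodifferential Operators*, Princeton (1981).
20. F. Fagnola, R. Rebolledo, J. Math. Phys. 43 (2002).
21. D. V. Widder, *The Laplace Transform*, Princeton (1941).

## Appendix A. Preliminary results

Throughout, $c$ and $C$ denote positive constants that may change from line to line. We fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### A.1 Proof of Lemma 1

Set $z_k=\xi_k/|\xi|$, and let sums over $k$ run from $0$ to $M-1$. Then $\sum z_k^2=M/2$ and
$$\mathcal G|\xi|^s=s|\xi|^s\sum_kz_k^2\big(2+(s-2)z_k^2+\beta\cos x_k-\gamma\big).\tag{6}$$
For $M=3$ we have $\sum z_k^4=9/8$. The coefficient of the second derivative in the polar angle of $\xi$ is then $\sum z_k^2(1-z_k^2)=3/8$, which confirms ellipticity.

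By the Krein–Rutman theorem, $\Lambda(s)$ is algebraically simple, hence analytic in $s$ [17, Ch. VII]. Pairing with the positive adjoint eigenfunction gives, for every smooth $f>0$,
$$\min(\mathcal T_sf/f)\le\Lambda(s)\le\max(\mathcal T_sf/f).\tag{7}$$

Write $\Gamma(v)=\sum_k(\tau|\partial_kv|^2+|D_kv|^2)$. The expression $e^{-v}\mathcal Ge^v=\mathcal Gv+\Gamma(v)$ is convex in the real function $v$. Applying (7) to geometric means of two eigenfunctions shows that $\Lambda$ is convex.

Taking $f=1$ in (7) gives $\Lambda(0)=0$, $\Lambda(s)\to\infty$, and $\Lambda(2)\le M(2+\beta-\gamma)$. The last bound is negative when $(2-\delta/2)\mathcal A>1$, in particular for $\delta\le0.8$. The remaining claims follow from convexity. ∎

### A.2 Symbol of the Heisenberg generator

Let $\mathbf q_k=e_k\cdot(\mathbf q,\mathbf p)$ and $\mathbf n=(\mathbf p,-\mathbf q)/\eta$, so that $e^{-i\eta\mathbf q_k}\mathbf n\,e^{i\eta\mathbf q_k}=\mathbf n+e_k$. For both codes $[\eta\mathbf q_0,\eta\mathbf q_1]=4\pi i$. Let $\Xi$ be the ideal GKP state fixed by $e^{i\eta\mathbf q_0/2}$ and $e^{i\eta\mathbf q_1}$. It is fixed by every $e^{i\eta\mathbf q_k}$.

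After a linear symplectic change of variables, the map $\psi\mapsto\langle\Xi,e^{ix\cdot\mathbf n}\psi\rangle$ is the Zak transform [18, §1.10]. Once normalized, it is unitary onto the $L^2$ sections of a Hermitian line bundle over a double cover of $\mathbb T$. It maps the Schwartz space $\mathcal S$ onto the smooth sections.

In this representation $e^{i\eta\mathbf q_k}$ is multiplication by $e^{ix_k}$, and $\mathbf n$ is a first-order differential operator with principal symbol $\xi$. With $\mathbf n_k=e_k\cdot\mathbf n$,
$$\mathbf L_k=\mathcal Ae^{ix_k}(1-\delta\mathbf n_k)-1,\qquad\mathbf L_{k+M}=\mathcal Ae^{-ix_k}(1+\delta\mathbf n_k)-1.$$
Eq. (5) follows directly. We set
$$\mathbf R=|\mathbf n|=\eta^{-1}\sqrt{2\mathbf N+1},\qquad m_s(\rho)=\operatorname{Tr}(\mathbf R^s\rho).$$
We say that $\mathbf B$ has *order $s$* if $\mathbf R^{-s/2}\mathbf B\mathbf R^{-s/2}$ is bounded. When $m_s(\rho)<\infty$, we define $\operatorname{Tr}(\mathbf B\rho)$ by pairing this bounded operator with $\mathbf R^{s/2}\rho\mathbf R^{s/2}$.

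We use the Hörmander classes $S^m=S^m_{1,0}$ and $\tilde S^m=S^m_{7/8,1/8}\supset S^m$, with operator classes $\Psi^m\subset\tilde\Psi^m$. Fix a quantization $\operatorname{Op}$ that maps real symbols to symmetric operators. Symbols singular at $\xi=0$ are implicitly multiplied by $1-\chi(|\xi|)$. The following standard facts hold uniformly on bounded sets of symbols [19, Chs. II, VII, XII].

- **(P1)** Elements of $\tilde\Psi^m$ have order $m$.
- **(P2)** Let $a\in\tilde S^m$, $b\in\tilde S^{m'}$ and $H_a=\nabla_\xi a\cdot\nabla_x-\nabla_xa\cdot\nabla_\xi$. Then $H_ab\in\tilde S^{m+m'-3/4}$, and
$$\operatorname{Op}(a)\operatorname{Op}(b)-\operatorname{Op}(ab)\in\tilde\Psi^{m+m'-3/4},\qquad i[\operatorname{Op}(a),\operatorname{Op}(b)]-\operatorname{Op}(H_ab)\in\tilde\Psi^{m+m'-3/2}.$$
- **(P3)** If $b\in S^m$ is real and nonnegative for $|\xi|\ge2$, then $\operatorname{Op}(b)\ge-C\mathbf R^{m-1}$ (sharp Gårding inequality).
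- **(P4)** If $f$ is a symbol of order $m$ in one variable, then $f(\mathbf R)-\operatorname{Op}(f(|\xi|))\in\Psi^{m-1}$.

**Lemma 8.** *The adjoint $\mathcal L^*$ of the generator (1) maps $\tilde\Psi^m$ to $\tilde\Psi^{m+1/2}$. For $b\in\tilde S^m$,*
$$\mathcal L^*\operatorname{Op}(b)-\nu\operatorname{Op}(\mathcal Gb)\in\tilde\Psi^{m-1/4}.$$
*Both statements are uniform on bounded sets.*

*Proof.* Let $F$ be a real function of $x$, and let $\mathbf X$ be a symmetric first-order differential operator with principal symbol $X$. Then
$$\mathcal D^*[F+i\mathbf X]\mathbf B=-\tfrac12[F,[F,\mathbf B]]-\tfrac12[\mathbf X,[\mathbf X,\mathbf B]]+\tfrac12\{\mathbf X,i[F,\mathbf B]\}-\tfrac12\{F,i[\mathbf X,\mathbf B]\}.$$
By (P2), this lies in $\tilde\Psi^{m+1/2}$ when $\mathbf B\in\tilde\Psi^m$. For $\mathbf B=\operatorname{Op}(b)$ it equals, modulo $\tilde\Psi^{m-1/4}$,
$$\operatorname{Op}\big(\tfrac12H_X^2b+XH_Fb-FH_Xb\big).$$

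Replacing $\mathbf L_k,\mathbf L_{k+M}$ by $(\mathbf L_k+\mathbf L_{k+M})/\sqrt2$ and $(\mathbf L_k-\mathbf L_{k+M})/(i\sqrt2)$ does not change $\mathcal L$. These two operators have the form $F+i\mathbf X$. With $\mathcal A'=\mathcal A(1+\delta/2)$, they correspond to
$$(F,X)=\sqrt2\,(\mathcal A'\cos x_k-1,\,-\mathcal A\delta\,\xi_k\sin x_k),\qquad(F,X)=\sqrt2\,(\mathcal A'\sin x_k,\ \mathcal A\delta\,\xi_k\cos x_k).$$
Summing over these two pairs gives
$$\begin{aligned}\tfrac12\textstyle\sum H_X^2&=\nu(\partial_k^2+D_k^2+D_k),\\ \textstyle\sum XH_F&=-\nu(1+2/\delta)D_k,\\ -\textstyle\sum FH_X&=-\nu(1+2/\delta)D_k+\nu\beta(\cos x_k\,D_k-\sin x_k\,\partial_k).\end{aligned}$$
Quadrature noise corresponds to $F=0$ and $\mathbf X=\mathbf q$ or $\mathbf p$. It contributes $\frac{\kappa\eta^2}2\Delta_x=\nu(\tau-1)\sum_k\partial_k^2$. The total is $\nu\mathcal G$. ∎

### A.3 Evolution of expectation values

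Call $b$ *tame of order $s$* if $b$ and its first and second derivatives along the fields $\partial_k,D_k$ lie in $\tilde S^s$. Every $b\in S^s$ is tame.

A *test observable* of order $s$ is a linear combination of operators $\operatorname{Op}(b)$, with $b$ tame of order $s$, and $f(\mathbf R)$, with $f$ a symbol of order $s$. In Lemmas 9 and 10, $\mathcal L$ may include $\mathcal L_{\rm noise}$. In that case only the operators $f(\mathbf R)$ count as test observables.

**Lemma 9.** *The minimal semigroup preserves the trace. If $s\ge0$ and $m_s(\rho_0)<\infty$, then $m_s(\rho_t)$ is locally bounded, and every test observable $\mathbf B$ of order $s$ satisfies*
$$\operatorname{Tr}(\mathbf B\rho_t)=\operatorname{Tr}(\mathbf B\rho_0)+\int_0^t\operatorname{Tr}\big(\mathcal L^*(\mathbf B)\rho_{t'}\big)\,dt'.\tag{8}$$

*Proof.* Write $\mathcal L\rho=\mathbf G\rho+\rho\mathbf G^\dagger+\sum\mathbf J\rho\mathbf J^\dagger$, where $\mathbf J$ runs over the jump operators. The operators $\mathbf G$ and $\mathbf G^\dagger$ are dissipative and elliptic, of order four if $(\kappa_\phi,K)\ne0$ and two otherwise. The closure of $\mathbf G$ therefore generates a contraction semigroup, with core $\mathcal S$.

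Multiply the jump term by $\lambda<1$. By [14], the resulting operator generates a positive contraction semigroup, and the minimal semigroup is its strong limit as $\lambda\uparrow1$. For $\lambda<1$, the span of the $|u\rangle\langle v|$ with $u,v\in\mathcal S$ is a core. If $\mathbf B$ is smoothing, every term of $\mathcal L^*\mathbf B$ is bounded. The analogue of (8) then holds for $\lambda<1$, and (8) follows in the limit.

Now let $\mathbf B$ be a test observable. Multiplying $b$ by $\chi(|\xi|/\ell)$ and $f$ by $\chi(\cdot/\ell)$ gives smoothing operators $\mathbf B_\ell$. Their matrix elements on $\mathcal S$ converge to those of $\mathbf B$ as $\ell\to\infty$, and the same holds for $\mathcal L^*\mathbf B_\ell$.

By Lemma 8, tameness and (P4), both $\mathbf B_\ell$ and $\mathcal L^*\mathbf B_\ell$ have order $s$ uniformly in $\ell$. For the additional noise we use the identity
$$\mathcal L_{\rm noise}^*\,g(\mathbf N)=\kappa_1\mathbf N\big(g(\mathbf N-1)-g(\mathbf N)\big).\tag{9}$$
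Dominated convergence now gives (8) whenever $m_s(\rho_t)$ is locally bounded. This covers $s=0$, and the choice $\mathbf B=1$ proves trace preservation.

For $s>0$, take $h_\ell(y)=y^s/(1+(y/\ell)^s)$. Each $h_\ell$ has order $0$, the family is bounded in order $s$, and $\mathcal Gh_\ell(|\xi|)\le Ch_\ell(|\xi|)$. The term (9) is nonpositive, since $h_\ell$ is increasing. Lemma 8, (P3) and (P4) give, uniformly in $\ell$,
$$\mathcal L^*h_\ell(\mathbf R)\le Ch_\ell(\mathbf R)+C\mathbf R^{s-1/4}.$$
By Grönwall's lemma and monotone convergence, local boundedness of $m_{s-1/4}$ implies that of $m_s$. Moments of nonpositive order are bounded, so induction concludes. ∎

## Appendix B. Proof of Theorem 2

We first record a compactness fact.

**(K)** If $m_s(\rho_t)$ is bounded in time for some $s>0$, then there is a steady state with $m_s<\infty$.

Indeed, $\mathbf R^{-1}$ is compact, so the time averages of $\rho_t$ are precompact in trace norm. Any limit point is steady, and Fatou's lemma bounds its moment.

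**Lemma 10.** *Let $s>0$. Suppose that a symmetric test observable $\mathbf V\ge c\mathbf R^s$ of order $s$ satisfies $\mathcal L^*\mathbf V\ge\lambda(\mathbf V-v_0)$, with $\lambda>0$ and $v_0\in\mathbb R$. Then every steady state has $m_s=\infty$. Every solution with $m_s(\rho_0)<\infty$ satisfies $m_s(\rho_t)\ge c'e^{\lambda t}$ for some $c'>0$.*

*Proof.* By (8), along any solution with $m_s(\rho_0)<\infty$ and for $t\ge t_0$,
$$\operatorname{Tr}(\mathbf V\rho_t)-v_0\ge e^{\lambda(t-t_0)}\big(\operatorname{Tr}(\mathbf V\rho_{t_0})-v_0\big).\tag{10}$$

Suppose that $\rho$ is steady and $m_s(\rho)<\infty$. Let $\psi$ be a unit eigenvector of $\rho$ with eigenvalue $\mu>0$. Then $|\psi\rangle\langle\psi|\le\rho/\mu$. By positivity of the semigroup, the solution starting from $\psi$ stays below $\rho/\mu$, so its moment $m_s$ is bounded. Eq. (10) forces $\langle\psi,\mathbf V\psi\rangle\le v_0$.

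This bound does not depend on $\mu$. All such eigenvectors therefore lie in a fixed compact set, which cannot contain an infinite orthonormal family. Hence the range $E$ of $\rho$ is finite-dimensional.

We next use the invariance of the support of a steady state, as in [20]. Let $u\in\mathcal S\cap E^\perp$. Eq. (8) holds for the smoothing operator $|u\rangle\langle u|$, and since $\rho u=0$ it gives
$$\sum_{\mathbf J}\langle\mathbf J^\dagger u,\rho\,\mathbf J^\dagger u\rangle=0.$$
Thus $\mathcal S\cap E^\perp$ is invariant under each $\mathbf L_k^\dagger$, and by (5) under $\mathbf p$.

For $\psi\in E$, the distribution $\mathbf p\psi$ then vanishes on $\mathcal S\cap E^\perp$. This space is the common kernel of the finitely many functionals given by a basis of $E$, so $\mathbf p\psi\in E$. It follows that $\mathbf p$ has an eigenvector in $L^2(\mathbb R)$, which is impossible.

This proves the first claim. By (K), every solution then has unbounded $m_s$. So $\operatorname{Tr}(\mathbf V\rho_{t_0})>v_0$ for some $t_0$, and (10) gives the second claim. ∎

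**Lyapunov observables.** Let $s>0$ and $h>0$. There is a smooth positive function $b$ on $\{\xi\ne0\}$, homogeneous of degree $s$ in $\xi$, such that
$$|\mathcal Gb-\Lambda(s)b|\le hb.\tag{11}$$
In the hexagonal case, take $b=|\xi|^sf_s$. In the square case, take
$$b=\sum_{j=0,1}\Big(1-\chi\Big(\frac{|\xi_j|}{\vartheta|\xi|}\Big)\Big)|\xi_j|^sf_s(x_j)$$
with $\vartheta$ small. The $D_k$-derivatives of the cutoffs are bounded uniformly in $\vartheta$ and supported in $|\xi_j|\le2\vartheta|\xi|$. The left side of (11) is thus $O(\vartheta^s|\xi|^s)$, while $b\ge c|\xi|^s$ uniformly.

Set $\mathbf V=\operatorname{Op}(b)+C$ with $C$ large. By (P3), (P4) and Lemma 8, we have $c\mathbf R^s\le\mathbf V\le C\mathbf R^s$ and
$$\nu(\Lambda(s)-2h)\mathbf V-C\le\mathcal L^*\mathbf V\le\nu(\Lambda(s)+2h)\mathbf V+C.$$

Take $s=2r$. If $\Lambda(s)<0$, then (8) with small $h$ shows that $m_s(\rho_t)$ is bounded. By (K), this gives a steady state whenever $\Lambda'(0)<0$.

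If $\Lambda(s)>0$, then Grönwall's lemma and Lemma 10 give (4) on letting $h\to0$. Lemma 10 also gives
$$\Lambda(s)>0,\ s>0\quad\Longrightarrow\quad m_s(\rho)=\infty\ \text{ for every steady state }\rho.\tag{12}$$

**Lemma 11.** *Let $\rho$ be a steady state of Eq. (1). If $\Lambda'(0)<0$, then $m_s(\rho)<\infty$ for all $s<s_*$. If $\Lambda'(0)>0$, then $m_s(\rho)<\infty$ for all $s$.*

*Proof.* For each $s>0$ in the stated range, we construct real symbols $F_\ell\in S^0$, bounded in $S^s$, such that
$$\mathcal GF_\ell\ge c|\xi|^s\chi(|\xi|/\ell)\qquad\text{for }|\xi|\ge2,$$
uniformly in $\ell$. Lemma 8, (P3) and (P4) then give
$$\mathcal L^*\operatorname{Op}(F_\ell)\ge c\,\mathbf R^s\chi(\mathbf R/\ell)-C\mathbf R^{s-1/4}.$$
By (8) at order zero, the left side has zero mean in $\rho$. Hence $m_{s-1/4}(\rho)<\infty$ implies $m_s(\rho)<\infty$, and induction concludes.

Both constructions use the inequality $\mathcal G\phi(u)\ge\phi'(u)\,\mathcal Gu$ for convex $\phi$. If $\Lambda(s)<0$, take $b$ from (11) with $h<|\Lambda(s)|$, and set $F_\ell=-b/(1+\ell^{-s}b)$.

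If $\Lambda'(0)>0$, choose $a>0$ with $\Lambda(-a)<0$. It suffices to find a smooth $u>0$, homogeneous of degree $-a$, with $\mathcal Gu\le\Lambda(-a)u$. We can then set $F_\ell=(u+\ell^{-a})^{-s/a}$.

In the hexagonal case, take $u=|\xi|^{-a}f_{-a}$. In the square case, take
$$u=\big(u_0^{-2/a}+u_1^{-2/a}\big)^{-a/2},\qquad u_j=|\xi_j|^{-a}f_{-a}(x_j).$$
This function is smooth for $\xi\neq0$. It is a concave, $1$-homogeneous function of $(u_0,u_1)$, which gives the required inequality off the axes. The inequality extends to the axes by continuity. ∎

If $\Lambda'(0)>0$, Lemma 11 and (12) exclude any steady state.

It remains to treat $\Lambda(2r)=0$. By Lemma 1 this forces $\Lambda'(0)<0$ and $2r=s_*$. A bounded moment would give, by (K), a steady state with $m_{s_*}<\infty$. This contradicts Theorem 3, whose proof does not use the present case. ∎

## Appendix C. Proof of Theorem 3

We continue $\operatorname{Tr}(\mathbf R^s\rho)$ meromorphically across the line $\operatorname{Re}s=s_*$. Write $\sigma=\operatorname{Re}s$ and $a=\min(1,s_*/3)$.

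**Step 1: $\mathcal T_s$ is invertible for $s=s_*+it$, $t\neq0$.** This elliptic operator has index zero, so it suffices to prove injectivity. Let $\varrho=|\xi|$ in the hexagonal case and $\varrho=|\xi_0|$ in the square case. Set $b_*=\varrho^{s_*}f_{s_*}$, so that $\mathcal Gb_*=0$. The operator $\mathcal G_*=b_*^{-1}\mathcal G\,b_*$ has the same second-order part as $\mathcal G$ and no zeroth-order term.

Suppose that $\mathcal T_sf=0$. Then $u=\varrho^sf/b_*$ satisfies $\mathcal G_*u=0$, so
$$\mathcal G_*|u|^2=2\Gamma(u)\ge0.$$
The function $|u|^2=|f/f_{s_*}|^2$ is defined on the compact manifold of $\mathcal T_s$. By the strong maximum principle it is constant, and so $\Gamma(u)=0$. Therefore
$$0=\sum_kD_ku=\frac M2\,\xi\cdot\nabla_\xi u=\frac M2\,it\,u,$$
and $f=0$.

Near $s_*$, the inverse $\mathcal T_s^{-1}$ equals $\Lambda(s)^{-1}$ times a holomorphic rank-one projection, plus a holomorphic term [17, Ch. VII]. Since $\Lambda'(s_*)>0$, the pole is simple. By elliptic regularity,
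$$g_s=(s-s_*)\,\mathcal T_s^{-1}1$$
is holomorphic with values in $C^\infty$ on a neighborhood $\Omega$ of the line $\sigma=s_*$. We take $\Omega$ inside the strip $|\sigma-s_*|<a/16$.

**Step 2: an approximate Poisson equation.** For $s\in\Omega$ we construct symbols $b_s$, holomorphic in $s$ and tame of order $\sigma$, such that
$$\mathcal Gb_s-(s-s_*)|\xi|^s\in\tilde S^{\sigma-a/8},\tag{13}$$
with locally uniform bounds. In the hexagonal case, $b_s=|\xi|^sg_s$ works.

In the square case, $g_s$ only produces the terms $|\xi_j|^s$. We must also treat
$$\varphi_s=|\xi|^s-|\xi_0|^s-|\xi_1|^s.$$
On each open quadrant, use the coordinates $y_j=\log|\xi_j|$. Then $D_j=\partial_{y_j}$, and $\mathcal G$ is uniformly elliptic on $\mathbb T\times\mathbb R^2$, with smooth coefficients independent of $y$. Let $P_t$ be its Markov semigroup, and define
$$w=|\xi_0|^{\sigma-a}|\xi_1|^af_{\sigma-a}(x_0)f_a(x_1)+|\xi_0|^a|\xi_1|^{\sigma-a}f_a(x_0)f_{\sigma-a}(x_1).$$

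Both $a$ and $\sigma-a$ lie in $(0,s_*)$. Thus $\mathcal Gw=-\mu w$ with $\mu=-\Lambda(a)-\Lambda(\sigma-a)>0$, and $P_tw\le e^{-\mu t}w$. Since $\sigma\ge2a$, the function $w$ is comparable to $|\xi|^{\sigma-a}\min_j|\xi_j|^a$.

For $z=|\xi_1/\xi_0|\le1$ we have
$$\varphi_s=|\xi_0|^s\big((1+z^2)^{s/2}-1-z^s\big),$$
and symmetrically for $z\ge1$. Since $a\le\min(2,\sigma)$, the function $\varphi_s$ and all its $y$-derivatives are $O(w)$. Hence
$$v_s=-\int_0^\infty P_t\varphi_s\,dt$$
converges, is holomorphic in $s$, is $O(w)$, and solves $\mathcal Gv_s=\varphi_s$. On unit balls in $(x,y)$, the weight $w$ varies by a bounded factor. Interior elliptic estimates therefore show that all $(x,y)$-derivatives of $v_s$ are $O(w)$.

We remove the singularities on the axes with the cutoffs $\zeta_j=1-\chi(|\xi_j|/|\xi|^{7/8})$, which vanish for $|\xi|\le1$. Set
$$b_s=\sum_{j=0,1}\zeta_j|\xi_j|^sg_s(x_j)+(s-s_*)\,\zeta_0\zeta_1v_s.$$
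All $D_k$-derivatives of $\zeta_j$ are bounded. On the support of $\zeta_j$ we have $\partial_{\xi_j}=\xi_j^{-1}D_j$ with $|\xi_j|\ge|\xi|^{7/8}$. It follows that $b_s$ is tame of order $\sigma$.

For large $|\xi|$, the left side of (13) vanishes outside the two disjoint regions $|\xi_j|\le2|\xi|^{7/8}$. In the region $j=1$, it equals
$$(s-s_*)\big(|\xi_0|^s-|\xi|^s\big)+\mathcal G\Big(\zeta_1\big(|\xi_1|^sg_s(x_1)+(s-s_*)v_s\big)\Big).$$
The first term is $\xi_1^2$ times a smooth homogeneous function of degree $s-2$. It satisfies the estimates of $\tilde S^{\sigma-1/4}$ in this region. The second term satisfies those of $\tilde S^{\sigma-a/8}$, because $|\xi_1|^\sigma$ and $w$ are $O(|\xi|^{\sigma-a/8})$ there. The region $j=0$ is symmetric, which proves (13).

**Step 3: continuation.** By Lemma 8, (P4) and (13), the operator
$$\mathbf E_s=\nu^{-1}\mathcal L^*\operatorname{Op}(b_s)-(s-s_*)\mathbf R^s$$
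has order $s_*-a/16$, locally uniformly on $\Omega$. Its matrix elements on $\mathcal S$ are holomorphic in $s$. By Lemma 11, $\operatorname{Tr}(\mathbf E_s\rho)$ is therefore holomorphic on all of $\Omega$.

For $\sigma<s_*$, Lemmas 9 and 11 give $\operatorname{Tr}\big(\mathcal L^*(\operatorname{Op}(b_s))\rho\big)=0$. This reads
$$\operatorname{Tr}(\mathbf R^s\rho)=\frac{\operatorname{Tr}(\mathbf E_s\rho)}{s_*-s}.\tag{14}$$

**Step 4: Tauberian argument.** Let $P$ be the law of $Y=\frac12\log(2\mathbf N+1)\ge0$ in the state $\rho$, and set
$$\Phi(s)=\int e^{sy}\,dP(y)=\eta^s\operatorname{Tr}(\mathbf R^s\rho).$$
The integral converges for $\sigma<s_*$. By (14), there is $c_*\ge0$ such that $\Phi(s)-c_*/(s_*-s)$ extends holomorphically to $\Omega$.

Landau's theorem states that the Laplace transform of a positive measure is singular at the real point of its line of convergence [21, Ch. II]. If $c_*=0$, it gives $m_s(\rho)<\infty$ for some $s>s_*$, contradicting (12). Hence $c_*>0$.

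The Wiener–Ikehara theorem [21, Ch. V] states the following. Let $Q$ be nondecreasing, and suppose that $\int_0^\infty e^{-zy}dQ(y)$ converges for $\operatorname{Re}z>1$. If this integral minus $c_*/(z-1)$ extends continuously to $\operatorname{Re}z\ge1$, then $Q(y)\sim c_*e^y$.

We apply it with $dQ=e^{(s_*+1)y}dP$ and $z=s_*+1-s$. Integration by parts gives
$$P(Y>y)=\int_{(y,\infty)}e^{-(s_*+1)y'}dQ(y')\sim\frac{c_*}{s_*}\,e^{-s_*y}.$$
This is the claim, with $C=2^{-\alpha}c_*/s_*$. ∎

## Appendix D. Proofs of Theorems 5–7

### Proof of Theorem 5

For real $s$, the operator (3) is self-adjoint for the weight $e^{\beta\cos\theta/\tau}$.

*Item 1.* By first-order perturbation theory at $f_0=1$, the derivative $\Lambda'(0)$ is the mean of $\beta\cos\theta-\gamma$ for this weight.

*Item 2.* The operator $\mathcal T_j-j(j-\gamma)$ preserves the trigonometric polynomials $\sum_{|m|\le j}u_me^{im\theta}$. It acts on their coefficients by
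$$(Tu)_m=-\tau m^2u_m+\tfrac\beta2\big((j-m+1)u_{m-1}+(j+m+1)u_{m+1}\big).$$
A positive diagonal similarity turns $T$ into $\beta J_x-\tau J_z^2$. This invariant subspace contains $1$, so it is not orthogonal to $f_j$. By self-adjointness and simplicity, it contains $f_j$.

*Item 3.* The Perron eigenvector of $T$ is even in $m$. For $j=2$ and $\tau=1$, the characteristic polynomial on even vectors is
$$\mu(\mu+1)(\mu+4)-4\beta^2(\mu+3).$$
By Descartes' rule it has exactly one positive root. Hence $\Lambda(2)<0$ if and only if $\mu=8/\delta-2$ is positive and makes this polynomial positive. This means $\delta<4$ and $(16-\delta^2)(8-\delta)>4e^\delta(8+\delta)$. On $(0,4)$ the left side decreases and the right side increases, so Theorem 2 concludes.

*Item 4.* Here $6.735<\beta<6.737$ and $12.283<\gamma<12.284$. Eq. (7) with $f=1$ gives $s_*\ge\gamma-\beta>5.5$.

For $j=6$, take the even vector with
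$$(u_0,\dots,u_6)=(6930,\,5625,\,2963,\,991,\,200,\,22,\,1).$$
Substitution gives $(Tu)_m\ge38\,u_m$ for every $m$. The off-diagonal entries of $T$ are nonnegative, so its largest eigenvalue is at least $38$. Therefore $\Lambda(6)\ge38-6(\gamma-6)>0.29$, and $s_*<6$.

*Item 5.* For $s>0$, let $d>0$ solve $2(d^2+\beta d)=s\beta-d$. Then $d\le s/2$. For $f=e^{d\cos\theta}$, a direct computation gives
$$\mathcal T_sf/f=s(s+\beta-\gamma)-d-(d^2+\beta d)(1-\cos\theta)^2.$$
We bound $\Lambda(s)$ above by (7), and below by the Rayleigh quotient of $f$.

Set $z=\beta+2d$. Then $d^2+\beta d\le z^2/4$, and the mean of $(1-\cos\theta)^2$ for the weight $e^{z\cos\theta}$ is $O(z^{-2})$. Thus, uniformly in $s$ and $\beta$,
$$\Lambda(s)=s(s+\beta-\gamma)-d+O(1).$$
Since $s_*\ge\gamma-\beta=2/\delta+O(\delta)$, this yields
$$s_*=\frac2\delta+\frac d{s_*}+O(\delta).$$
In particular $s_*=\beta+O(1)$. The equation defining $d$ then gives $d/s_*=(\sqrt3-1)/2+O(\delta)$. ∎

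### Proof of Theorem 6

Set $U=\sum_k(1-\cos x_k)$ and $\mathcal W=\frac32\Delta_x-\beta\nabla U\cdot\nabla_x$. For $f$ depending on $x$ only, (6) gives
$$\mathcal T_sf=\mathcal Wf+\pi(s)f-s\beta\sum_kz_k^2(1-\cos x_k)f,\qquad\pi(s)=s\Big(\tfrac98(s-2)+\tfrac32(2+\beta-\gamma)\Big).$$
Let $s>0$. Taking $f=1$ in (7) gives $\Lambda(s)\le\pi(s)$.

Next take for $f$ the principal eigenfunction of $\mathcal W-s\beta U$. This operator is self-adjoint for the weight $e^{-2\beta U/3}$. Its principal eigenvalue is at least the Rayleigh quotient $-s\beta\langle U\rangle$ of the constant function. Since $z_k^2\le1$, Eq. (7) gives
$$\Lambda(s)\ge\pi(s)-s\beta\langle U\rangle.$$

The function $U$ vanishes only at a nondegenerate minimum, so $\beta\langle U\rangle=O(1)$ by Laplace's method. Hence
$$s_*=\tfrac43(\gamma-\beta)+O(1)=\frac8{3\delta}+O(1).\qquad∎$$

### Proof of Theorem 7

By (6), $\mathcal G|\xi|^2\le M(2+\beta-\gamma)|\xi|^2$, and the coefficient is negative for $\delta\le0.8$. The contribution (9) is nonpositive. Lemma 8, (P3) and (P4) give $\mathcal L^*\mathbf R^2\le-c\mathbf R^2+C$. Lemma 9 and (K) then provide a steady state.

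Now let $s=2r$ with $r$ as in the statement, so that $r>1$. Since $\sum z_k^4\ge M/4$, Eq. (6) gives
$$\mathcal G|\xi|^s\ge rM(r+1-\beta-\gamma)|\xi|^s.$$
By (9) and the mean value theorem, $\mathcal L_{\rm noise}^*\mathbf R^s\ge-\kappa_1r\,\mathbf R^s$. Therefore
$$\mathcal L^*\mathbf R^s\ge r\big(M\nu(r+1-\beta-\gamma)-\kappa_1\big)\mathbf R^s-C\mathbf R^{s-1/4}.$$
The leading coefficient is positive, so Lemma 10 applies with $\mathbf V=\mathbf R^s$. ∎
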